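\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newenvironment{pf}[1]{\par\medskip\noindent{\bf #1.}\ }{\hfill$\lozenge$\par\medskip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Diag}{Diag}

\begin{document}

\title{How much, and in how many directions,\\
can more precise observations inflate\\
the variances of Ordinary Least Squares?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\hrule

\begin{abstract}
In a linear model with uncorrelated errors and non-increasing variances, further observations can make the Ordinary Least Squares (OLS) estimators worse. We find how much worse, over all designs, when the ratio of the largest to the smallest error variance is at most $\kappa$. In the presence of $r\ge1$ other coefficients, the covariance matrix of $j$ coefficients can grow by more than a factor $\lambda>1$ in the Loewner order if and only if $\kappa$ exceeds a threshold depending only on $\lambda$ and $p=\lceil j/r\rceil$. The threshold is given exactly by a minimax problem for rational functions on an interval. For $\lambda=2$ it lies between $0.21e^{\pi p}$ and $0.26e^{\pi p}$. For each $\kappa$, and at least two coefficients, we also characterize the continuously differentiable functions of the covariance matrix which no augmentation can increase. Those which work for all $\kappa$ are the non-decreasing functions of the determinant.\\
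{\em AMS (2020) subject classification.} Primary 62J05; secondary 62K05, 15A45, 41A20.
\end{abstract}

\hrule

\section{Introduction}\label{intro}

A sample mean can only gain from an uncorrelated observation which is at least as precise as all the earlier ones. Kozek and Jersky (2014) asked whether the Ordinary Least Squares (OLS) estimators of regression coefficients share this Variance Reduction Property (VRP). They proved that they do for a straight line with non-negative increasing design points, and for alternating two-point designs. They also gave a design for which the VRP fails. In that example the error variances range over a factor of ten, and the variances of the intercept and slope rise by less than half of one per cent. It is therefore natural to ask whether some weakened form of the VRP holds for every design. The losses might always be small, or confined to a few linear combinations of the coefficients, or outweighed by gains elsewhere.

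Meng and Xie (2014) discuss other situations in which more data harm least squares. A general bound comes from the theory of the inefficiency of the OLS, for which we refer to Bloomfield and Watson (1975), Knott (1975) and Marshall and Olkin (1990). Suppose that the error variances differ by a factor of at most $\kappa$. The matrix Kantorovich inequality and the Gauss--Markov theorem then imply that augmenting the data multiplies no variance by more than $(\kappa+1)^2/(4\kappa)$. This does not say in how many directions a loss can occur at once. Bryan, Zhou and Li (2024) compare generalized variances over all designs, but for different weightings of one fixed sample.

We find the exact variance ratio needed to inflate a given number of directions by a given factor (Theorem \ref{main}). The lower bound on the ratio is matched by a construction with the least possible number of observations. The Kantorovich factor can be approached in half of all directions simultaneously. For a fixed factor, the ratios needed to reach two thirds, three quarters, four fifths, \dots\ of the directions grow geometrically (Theorem \ref{size} and Corollary \ref{count}). We then determine, for each $\kappa$, all smooth criteria which have the VRP for every design (Theorem \ref{criteria}). In particular, any loss on a group of coefficients is bounded by a power of the gain in generalized variance, and we find the best exponent (Corollary \ref{det}).

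The tools come from numerical linear algebra. The lower bound adapts the rational function argument used for Lyapunov and Sylvester equations with a right hand side of low rank; see Penzl (2000) and Beckermann and Townsend (2017). The construction uses the Perron vector method of Bauer (1963) for scaling a matrix. The matrix inequality behind Theorem \ref{criteria} is a form of the bound of Strang (1962) for Jordan products. To our knowledge, the reduction of the augmentation problem to these questions, and the resulting theorems on the OLS, are new.

Section \ref{results} states the results and Section \ref{proofs} proves them. Section \ref{examples} gives small examples. Auxiliary lemmas and the quoted bounds on Zolotarev numbers are collected in Appendix \ref{app}.

\section{Variance inflation in heteroscedastic models}\label{results}

Consider the observations
\[
Y_i=a_i\beta+\epsilon_i,\qquad i=1,\ldots,N,
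\]
where the $a_i$ are known real $(1,k)$ vectors and $\beta\in\mathbb R^k$. The errors have mean zero and are uncorrelated, with variances
\[
\sigma_1^2\ge\sigma_2^2\ge\cdots\ge\sigma_N^2>0 .
\]
Fix $n<N$. Let $A_0$ and $\Sigma_0$ be the design matrix and the error covariance matrix of the first $n$ observations, and let $A_1$ and $\Sigma_1$ be those of all $N$ observations. We assume that $\rank A_0=k$. We call this an {\em augmented experiment}, and $\sigma_1^2/\sigma_N^2$ its {\em variance ratio}. The OLS estimators before and after the augmentation have covariance matrices
\[
V_i=(A_i^TA_i)^{-1}A_i^T\Sigma_iA_i(A_i^TA_i)^{-1},\qquad i=0,1 .
\]
The VRP of Kozek and Jersky (2014) says that no diagonal element of $V_1$ exceeds the corresponding element of $V_0$.

We write $\preceq$ for the Loewner order and $\prec$ for its strict form. We say that the experiment {\em inflates $j$ directions by more than $\lambda$} if, for some subspace $L\subset\mathbb R^k$ of dimension $j$,
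\begin{equation}\label{infl}
c^TV_1c>\lambda\,c^TV_0c\qquad\text{for all }c\in L,\ c\ne0 .
\end{equation}
Equivalently, the $j$-th largest eigenvalue of $V_0^{-1}V_1$ exceeds $\lambda$. Replacing each $a_i$ by $a_iT$, with $T$ invertible, changes $V_i$ into $T^{-1}V_i(T^{-1})^T$. Hence $L$ can be moved to any prescribed subspace of the same dimension. For the first $j$ coordinates, \eqref{infl} reads $V_1^{[j]}\succ\lambda V_0^{[j]}$, where $V^{[j]}$ denotes the leading $(j,j)$ block of $V$.

To define the threshold, fix $\lambda>1$ and put
\[
\rho=\lambda^{-1/2},\qquad d_\rho(z)=\frac{1-\rho z}{1-z^2},\qquad
b_\alpha(z)=\frac{z-\alpha}{1-\alpha z}.
\]
For $p\ge1$ let $\mathcal B_p$ be the set of products $B=b_{\alpha_1}\cdots b_{\alpha_p}$ with all $\alpha_l\in[0,\rho]$. Define
\begin{equation}\label{defE}
R_B(z)=\frac{B(z)^2}{d_\rho(z)\,(1-B(z)^2)},\qquad
E_p=\min_{B\in\mathcal B_p}\ \max_{0\le z\le\rho}R_B(z),
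\end{equation}
and
\begin{equation}\label{defkappa}
\kappa_p(\lambda)=1+1/E_p .
\end{equation}
The minimum exists by compactness and is positive. An additional factor can only decrease $|B|$ on $[0,\rho]$, so $\kappa_p(\lambda)$ is non-decreasing in $p$.

\begin{theorem}\label{main}
Let $k=j+r$ with $j,r\ge1$, let $p=\lceil j/r\rceil$, and let $\lambda>1$ and $\kappa\ge1$. There is an augmented experiment with $k$ coefficients and variance ratio at most $\kappa$ which inflates $j$ directions by more than $\lambda$ if and only if
\[
\kappa>\kappa_p(\lambda).
\]
In that case there is one with $n=k$ initial and $N-n=j$ added observations, and neither number can be reduced.
\end{theorem}

If more observations are allowed, the experiment can also be given an intercept and strictly decreasing variances; see Remark \ref{intercept}. With $r=1$ the theorem thus gives the exact variance ratio needed to inflate the whole covariance matrix of the slopes in a multiple regression.

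The next theorem gives the size of the threshold. Let
\[
K(x)=\int_0^1\frac{dt}{\sqrt{(1-t^2)(1-x^2t^2)}},\qquad
\tau=\tau(\lambda)=\pi\,\frac{K\big(\sqrt{1-1/\lambda}\,\big)}{K\big(\sqrt{1/\lambda}\,\big)} .
\]
Note that $\tau(2)=\pi$ and that $\tau(\lambda)\to0$ as $\lambda\downarrow1$.

\begin{theorem}\label{size}
For $\lambda>1$ we have $\kappa_1(\lambda)=(\sqrt\lambda+\sqrt{\lambda-1})^2$ and, for every $p\ge1$,
\begin{equation}\label{twosided}
\frac{1+\sqrt{1-1/\lambda}}{8}\ \le\ \kappa_p(\lambda)\,e^{-p\tau}\ \le\
\min\left\{1,\ \frac{(1+e^{-2p\tau})^4}{4}\right\}.
\end{equation}
In particular, $0.21\,e^{\pi p}<\kappa_p(2)<0.26\,e^{\pi p}$.
\end{theorem}

The condition $\kappa>\kappa_1(\lambda)$ is the same as $\lambda<(\kappa+1)^2/(4\kappa)$. So for $\kappa>1$ the Kantorovich factor is the supremum of the $j$-th largest eigenvalue of $V_0^{-1}V_1$ for every $j\le k/2$.

\begin{corollary}\label{count}
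Let $k\ge2$ and $\kappa>1$, and consider augmented experiments with $k$ coefficients and variance ratio at most $\kappa$.
\begin{enumerate}
\item For $\lambda>1$, the largest number of directions which can be inflated by more than $\lambda$ is $\lfloor kP/(P+1)\rfloor$, where $P$ is the number of $p\ge1$ with $\kappa_p(\lambda)<\kappa$. Moreover,
\[
\frac{\log\kappa}{\tau(\lambda)}-1\le P<\frac{\log(8\kappa)}{\tau(\lambda)} .
\]
\item For some such experiment, $c^TV_1c>c^TV_0c$ for all non-zero $c$ in a hyperplane.
\end{enumerate}
\end{corollary}

We next ask what remains of the VRP for arbitrary designs. A {\em criterion} is a continuously differentiable real function $\Phi$ on the positive definite $(k,k)$ matrices. Let $\nabla\Phi$ be its symmetric gradient with respect to the trace inner product, and let $q_{\min}(V)$ and $q_{\max}(V)$ be the extreme eigenvalues of
\[
Q(V)=V^{1/2}\,\nabla\Phi(V)\,V^{1/2}.
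\]

\begin{theorem}\label{criteria}
Let $k\ge2$ and $\kappa\ge1$, and put
\[
\theta=\frac{\kappa-\sqrt{2\kappa-1}}{\kappa+\sqrt{2\kappa-1}} .
\]
A criterion satisfies $\Phi(V_1)\le\Phi(V_0)$ for every augmented experiment with variance ratio at most $\kappa$ if and only if
\begin{equation}\label{cond}
q_{\min}(V)\ge\theta\,q_{\max}(V)\qquad\text{for every }V\succ0 .
\end{equation}
If \eqref{cond} fails, there is a counterexample with $n=k$ and $N=k+1$.
\end{theorem}

For the trace we have $Q(V)=V$, so the sum of the variances fails this test for every $\kappa>1$.

\begin{corollary}\label{det}
Let $k\ge2$.
\begin{enumerate}
\item Every augmented experiment has $\det V_1\le\det V_0$. Any criterion with $\Phi(V_1)\le\Phi(V_0)$ for all augmented experiments is a non-decreasing function of the determinant.
\item If the variance ratio is at most $\kappa$ and $1\le j<k$, then
\[
\frac{\det V_1^{[j]}}{\det V_0^{[j]}}\le\left(\frac{\det V_0}{\det V_1}\right)^{\gamma},
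\qquad \gamma=\frac12\left(\frac{\kappa}{\sqrt{2\kappa-1}}-1\right),
\]
and no smaller exponent is valid for all such experiments.
\end{enumerate}
\end{corollary}

With $j=1$, the second part is a substitute for the VRP which needs no assumption on the design. For $\kappa=1$ it is the VRP itself.

\section{Reduction to a matrix equation and proofs}\label{proofs}

\subsection{A normal form}

Call a triple $(A,D,G)$ of symmetric $(k,k)$ matrices {\em $\kappa$-admissible} if
\[
A\succ0,\qquad 0\preceq D\preceq(\kappa-1)A,\qquad G\succeq0 .
\]
For such a triple and $t\ge0$ put
\begin{equation}\label{defU}
U(t)=(A+tG)^{-1}(A+tG+D)(A+tG)^{-1}.
\end{equation}

\begin{proposition}\label{normal}
\begin{enumerate}
\item For every augmented experiment with variance ratio at most $\kappa$ there is a $\kappa$-admissible triple with $V_0=U(0)$, $V_1\preceq U(1)$ and $\rank G\le N-n$.
\item For every $\kappa$-admissible triple with $G\ne0$ there is an augmented experiment with variance ratio at most $\kappa$, $n=k$, $N=k+\rank G$, $V_0=U(0)$ and $V_1=U(1)$.
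\end{enumerate}
\end{proposition}

\begin{pf}{Proof}
Dividing all $Y_i$ and $a_i$ by $\sigma_n$ does not change the estimators, so in the first part we may assume that $\sigma_n=1$. Take
\[
A=\sum_{i\le n}a_i^Ta_i,\qquad D=\sum_{i\le n}(\sigma_i^2-1)a_i^Ta_i,\qquad G=\sum_{i>n}a_i^Ta_i .
\]
Then $A_0^T\Sigma_0A_0=A+D$ and $A_1^T\Sigma_1A_1\preceq A+D+G$, as required.

For the second part, diagonalize $A$ and $D$ simultaneously. This gives a square matrix $A_0$ and numbers $\kappa-1\ge D_1\ge\cdots\ge D_k\ge0$ with $A=A_0^TA_0$ and $D=A_0^T\Diag(D_1,\ldots,D_k)A_0$. Give the $i$-th row of $A_0$ the variance $1+D_i$. Write $G$ as a sum of $\rank G$ terms $a^Ta$, and append these rows $a$ with variance $1$.
\end{pf}

A change of parametrization reduces any triple to the case $A=I$. Put $M=(I+G)^{-1}$. Then
\begin{equation}\label{UM}
U(0)=I+D,\qquad U(1)=M+MDM .
\end{equation}
For any $\rho\in(0,1)$ define
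\begin{equation}\label{defZH}
Z=\rho M,\qquad H=D+d_\rho(Z).
\end{equation}
Since $(I-Z^2)\,d_\rho(Z)=I-\rho Z=I-\rho^2M$, we obtain the Stein equation
\begin{equation}\label{stein}
U(0)-\rho^2U(1)=H-ZHZ .
\end{equation}
Admissibility of $(I,D,G)$ is equivalent to
\begin{equation}\label{box}
0\prec Z\preceq\rho I,\qquad d_\rho(Z)\preceq H\preceq d_\rho(Z)+(\kappa-1)I .
\end{equation}
Theorem \ref{main} is thus a statement about how many negative eigenvalues $H-ZHZ$ can have under \eqref{box}.

\subsection{The lower bound on the variance ratio}

\begin{pf}{Proof of necessity in Theorem \ref{main}}
Suppose that \eqref{infl} holds and that the variance ratio is at most $\kappa$. Take the triple of Proposition \ref{normal}, reparametrize so that $A=I$, and use \eqref{defZH} with $\rho=\lambda^{-1/2}$. By \eqref{stein} and $V_1\preceq U(1)$, the form $H-ZHZ$ is negative definite on a subspace $L$ of codimension $r$.

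Let $B$ attain the minimum in \eqref{defE}, and let $e_1,\ldots,e_p$ be the functions attached to it in Lemma \ref{identity}. The requirements
\[
e_l(Z)x\in L,\qquad l=1,\ldots,p,
\]
are $pr$ homogeneous linear conditions on $x\in\mathbb R^k$. Since $pr\le j+r-1<k$, they have a solution $x\ne0$. The matrix $e_1(Z)$ is invertible, so $e_1(Z)x\ne0$. Identity \eqref{matid} now gives
\[
x^THx<x^TB(Z)HB(Z)x .
\]
Applying the two bounds on $H$ in \eqref{box}, we get
\[
x^Td_\rho(Z)x<x^TB(Z)^2\big(d_\rho(Z)+(\kappa-1)I\big)x .
\]
Both matrices here are functions of $Z$. Hence some eigenvalue $z\in(0,\rho]$ of $Z$ satisfies
\[
d_\rho(z)<B(z)^2\big(d_\rho(z)+\kappa-1\big),
\]
that is, $(\kappa-1)R_B(z)>1$. Since $R_B(z)\le E_p$, it follows that $\kappa>\kappa_p(\lambda)$.

As for the numbers of observations, $n\ge k$ because $\rank A_0=k$. If $Gx=0$, then $Mx=x$, and \eqref{UM} gives $x^TV_1x\le x^TU(1)x=x^TV_0x$. So $L$ meets the kernel of $G$ only in $0$, and $j\le\rank G\le N-n$.
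\end{pf}

\subsection{Designs matching the lower bound}\label{construction}

\begin{pf}{Proof of sufficiency in Theorem \ref{main}}
Let $\kappa>\kappa_p(\lambda)$. Assume first that $r=1$, so that $j=p$ and $k=p+1$. Take $B$ and $0\le z_0<\cdots<z_p=\rho$ from Lemma \ref{alternation}. The values $B(z_i)$ alternate in sign, and $(\kappa-1)R_B(z_i)\ge(\kappa-1)E_p>1$. In other words,
\begin{equation}\label{nodes}
B(z_i)^2\big(d_\rho(z_i)+\kappa-1\big)>d_\rho(z_i),\qquad i=0,\ldots,p .
\end{equation}
Keep $B$ fixed, increase $z_0$ slightly, and replace $\rho$ by a slightly smaller $\rho'$, both in $z_p$ and in $d_\rho$. By continuity the signs and the strict inequalities \eqref{nodes} persist, and now
\[
0<z_0<\cdots<z_p=\rho'<\rho .
\]

Put $Z=\Diag(z_0,\ldots,z_p)$ and $W=d_{\rho'}(Z)+(\kappa-1)I$. Lemma \ref{scaling} provides a symmetric matrix $H$ and a vector $f\ne0$ with
\[
H-ZHZ=ff^T,\qquad B(Z)^2W\preceq H\preceq W .
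\]
By \eqref{nodes} we have $B(Z)^2W\succeq d_{\rho'}(Z)$. Therefore the triple
\[
A=I,\qquad D=H-d_{\rho'}(Z),\qquad G=\rho'Z^{-1}-I
\]
is $\kappa$-admissible, and $\rank G=p$. Equation \eqref{stein}, with $\rho'$ in place of $\rho$, becomes
\[
U(0)-\rho'^{\,2}U(1)=ff^T .
\]
Thus $c^TU(1)c=\rho'^{\,-2}c^TU(0)c>\lambda\,c^TU(0)c$ for all non-zero $c$ orthogonal to $f$. These $c$, together with $0$, form a subspace of dimension $p$.

For general $r$ write $j=p_1+\cdots+p_r$ with $0\le p_i\le p$. If $p_i\ge1$, then $\kappa>\kappa_{p_i}(\lambda)$, and we take the triple of order $p_i+1$ just constructed. If $p_i=0$, we take the scalar triple $(1,0,0)$. The direct sum of these $r$ triples is $\kappa$-admissible, has order $k$, and has $\rank G=j$. It satisfies $c^TU(1)c>\lambda\,c^TU(0)c$ for all non-zero $c$ in a subspace of dimension $j$. The second part of Proposition \ref{normal} turns it into the required experiment.
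\end{pf}

\begin{remark}\label{optimal}\rm
Any $B\in\mathcal B_p$ with the properties in Lemma \ref{alternation} attains the minimum in \eqref{defE}. Indeed, with this $B$ the construction works for every $\kappa>1+1/\max R_B$. By necessity all such $\kappa$ exceed $1+1/E_p$, and so $\max R_B\le E_p$.
\end{remark}

\begin{remark}\label{intercept}\rm
To obtain a model with an intercept, start from an experiment with variance ratio at most $\kappa'$, where $\kappa_p(\lambda)<\kappa'<\kappa$, and with $V_1^{[j]}\succ\lambda V_0^{[j]}$. This inequality survives small perturbations, so we may assume that the last coordinate $t_i$ of each $a_i$ is a non-zero rational. Multiplying all rows by one constant rescales $V_0$ and $V_1$ equally, so we may take the $t_i$ to be integers. Now replace $a_i$ by $t_i^2$ copies of $a_i/t_i$, each with variance $\sigma_i^2$. The matrices $V_0$ and $V_1$ are unchanged, and the last column of the design consists of ones. A final small perturbation makes the variances strictly decreasing and keeps their ratio below $\kappa$.
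\end{remark}

\subsection{The size of the threshold}

\begin{pf}{Proof of Theorem \ref{size}}
For $B=b_\alpha$ we have
\[
R_B(z)=\frac{(z-\alpha)^2}{(1-\alpha^2)(1-\rho z)} .
\]
This is convex in $z$, so its maximum is at $0$ or $\rho$. At these points $d_\rho=1$, and $|B|$ equals $\alpha$ and $b_\alpha(\rho)$, respectively. The first value increases with $\alpha$ and the second decreases. They agree at
\begin{equation}\label{defs}
\alpha=s=\sqrt\lambda-\sqrt{\lambda-1},\qquad\text{for which}\quad\frac{2s}{1+s^2}=\rho .
\end{equation}
Hence $E_1=s^2/(1-s^2)$ and $\kappa_1(\lambda)=s^{-2}$.

For general $p$ put $d_*=\frac12(1+\sqrt{1-\rho^2})$. On $[0,\rho]$ we have $d_*\le d_\rho\le1$. The upper bound follows from $z^2\le\rho z$. The lower bound holds because the quadratic $d_*z^2-\rho z+1-d_*$ has discriminant zero. With $\zeta_p=\min_{B\in\mathcal B_p}\max_{[0,\rho]}B^2$ we obtain
\[
\frac{\zeta_p}{1-\zeta_p}\le E_p\le\frac{\zeta_p}{d_*(1-\zeta_p)},
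\qquad\text{and so}\qquad
\frac{d_*}{\zeta_p}\le\kappa_p(\lambda)\le\frac1{\zeta_p}.
\]
The bounds \eqref{zolo} on $\zeta_p$ now give \eqref{twosided}. For $\lambda=2$ the left side of \eqref{twosided} exceeds $0.213$ and the right side is below $0.252$.
\end{pf}

\begin{pf}{Proof of Corollary \ref{count}}
By Theorem \ref{main} and the monotonicity of $\kappa_p(\lambda)$ in $p$, a number $1\le j<k$ is possible exactly when $\lceil j/(k-j)\rceil\le P$, that is, when $j\le kP/(P+1)$. The case $j=k$ is excluded by the inequality $\det V_1\le\det V_0$, proved independently below. By \eqref{twosided} we have $\kappa\le\kappa_{P+1}(\lambda)\le e^{(P+1)\tau}$ and, if $P\ge1$, also $\kappa>\kappa_P(\lambda)\ge e^{P\tau}/8$. This gives the bounds on $P$. For the second part, choose $\lambda>1$ with $e^{(k-1)\tau(\lambda)}<\kappa$ and apply Theorem \ref{main} with $r=1$.
\end{pf}

\subsection{Criteria with the VRP for all designs}

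\begin{pf}{Proof of Theorem \ref{criteria}}
Put
\[
\delta=1-\frac1\kappa,\qquad \alpha=\frac{\sqrt{2\kappa-1}-1}{\sqrt{2\kappa-1}+1}.
\]
Then $\alpha^2=\theta$ and $2\alpha/(1+\alpha^2)=\delta$, so $b_\alpha$ maps $[0,\delta]$ onto $[-\alpha,\alpha]$.

Take a $\kappa$-admissible triple, and write $U=U(t)$ and $S=(A+tG)^{-1}$. Differentiating \eqref{defU} gives
\[
U'=-SGU-UGS+SGS=(U-S)G(U-S)-UGU .
\]
In this proof let $Z=I-U^{-1/2}SU^{-1/2}$ and $Q=Q(U)$. Then
\begin{equation}\label{deriv}
\frac{d}{dt}\Phi(U(t))=-\tr\left[U^{1/2}GU^{1/2}\,(Q-ZQZ)\right].
\end{equation}
From $0\preceq D\preceq(\kappa-1)(A+tG)$ we get $S\preceq U\preceq\kappa S$, that is, $0\preceq Z\preceq\delta I$. Hence $J=b_\alpha(Z)$ satisfies $J^2\preceq\theta I$. By \eqref{matid} with $p=1$, the matrices $Q-ZQZ$ and $Q-JQJ$ are congruent.

Assume \eqref{cond}. As $0\le\theta<1$, it implies $Q(V)\succeq0$ for all $V$. So $\Phi$ is non-decreasing in the Loewner order, and
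\[
Q-JQJ\succeq\big(q_{\min}(U)-\theta q_{\max}(U)\big)I\succeq0 .
\]
The derivative \eqref{deriv} is therefore non-positive. Proposition \ref{normal} gives
\[
\Phi(V_1)\le\Phi(U(1))\le\Phi(U(0))=\Phi(V_0).
\]

Conversely, suppose that \eqref{cond} fails at $V$, and write $Q=Q(V)$. Let $u$ and $v$ be orthonormal eigenvectors of $Q$ for $q_{\min}(V)$ and $q_{\max}(V)$. Put
\[
J=\alpha(uv^T+vu^T),\qquad Z=b_{-\alpha}(J).
\]
Then $b_\alpha(Z)=J$ and $0\preceq Z\preceq\delta I$. Since
\[
u^T(Q-JQJ)u=q_{\min}(V)-\theta q_{\max}(V)<0,
\]
the congruence above yields a vector $g$ with $g^T(Q-ZQZ)g<0$. Define
\[
A^{-1}=V^{1/2}(I-Z)V^{1/2},\qquad D=AVA-A,\qquad G=V^{-1/2}gg^TV^{-1/2}.
\]
We have $A^{-1}\preceq V\preceq\kappa A^{-1}$, so this triple is $\kappa$-admissible, and $U(0)=V$. At $t=0$ the derivative \eqref{deriv} equals $-g^T(Q-ZQZ)g>0$. Thus $\Phi(U(t))>\Phi(U(0))$ for small $t>0$. Applying Proposition \ref{normal} to $(A,D,tG)$ gives a counterexample with one added observation.
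\end{pf}

\begin{pf}{Proof of Corollary \ref{det}}
For $\Phi=\log\det$ we have $Q=I$, so \eqref{cond} holds for all $\kappa$. Conversely, let $\Phi$ satisfy \eqref{cond} for all $\kappa$. Since $\theta\to1$ as $\kappa\to\infty$, we get $Q(V)=q(V)I$ with $q(V)\ge0$. This means that $\nabla\Phi=q\,\nabla\log\det$. Hence $\Phi$ is constant on each level set of the determinant, these being connected smooth manifolds, and it is non-decreasing along the ray $\{tI:t>0\}$.

For the second part take $\Phi(V)=\log\det V^{[j]}+\gamma\log\det V$ with an arbitrary real $\gamma$. Let $X$ consist of the first $j$ columns of $V^{1/2}$. Then $Q(V)=X(X^TX)^{-1}X^T+\gamma I$, so $q_{\min}=\gamma$ and $q_{\max}=1+\gamma$. Condition \eqref{cond} becomes $\gamma\ge\theta/(1-\theta)$, and this bound is the stated exponent.
\end{pf}

\section{Examples and counterexamples}\label{examples}

\begin{example}\rm
The worst case for one coefficient is approached already by a straight line with increasing design points. Take $a_i=(1,h_i)$, $n=2$, $N=3$, and
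\[
(h_1,h_2,h_3)=(-\kappa,1,h),\qquad(\sigma_1^2,\sigma_2^2,\sigma_3^2)=(\kappa,1,1).
\]
The first two observations estimate the intercept by $(Y_1+\kappa Y_2)/(1+\kappa)$, with variance $\kappa/(1+\kappa)$. As $h\to\infty$, the weights of the augmented estimator tend to $(\frac12,\frac12,0)$ and its variance tends to $(\kappa+1)/4$. The ratio of the two variances tends to $(\kappa+1)^2/(4\kappa)$. The only assumption of the straight line theorem of Kozek and Jersky (2014) which fails here is $h_1\ge0$.
\end{example}

\begin{example}\label{three}\rm
The whole covariance matrix of two coefficients out of three can more than double. Let $n=3$, $N=5$ and
\[
A_1=\begin{bmatrix}1&0&0\\0&1&0\\0&0&1\\1&1&0\\1&2&2\end{bmatrix},
\qquad\Sigma_1=\Diag(1000,50,1,1,1).
\]
Formula \eqref{UM} applies with
\[
D=\Diag(999,49,0),\qquad
M=\frac1{21}\begin{bmatrix}14&-7&0\\-7&11&-6\\0&-6&9\end{bmatrix}.
\]
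The block of $V_1-2V_0$ belonging to $(\beta_2,\beta_3)$ equals
\[
\frac1{63}\begin{bmatrix}1573&-480\\-480&153\end{bmatrix},
\]
which is positive definite.
\end{example}

\begin{example}\rm
We find how far the variance ratio $1000$ in Example \ref{three} can be lowered. With $s$ from \eqref{defs}, put $\eta=s^2$ and $u=b_s(z)^2$. As $z$ passes through $0$, $s$ and $\rho$, the variable $u$ goes from $\eta$ down to $0$ and back to $\eta$. Substitution gives
\[
d_\rho(z)=\frac{1-\eta u}{(1+\eta)(1-u)} .
\]
For $0<\nu<\eta$, the function $B=(u-\nu)/(1-\nu u)$ is the product of $b_{\sqrt\nu}\circ b_s$ and $b_{-\sqrt\nu}\circ b_s$. It belongs to $\mathcal B_2$, and
\[
R_B=\frac{(1+\eta)(u-\nu)^2}{(1-\nu^2)(1+u)(1-\eta u)} .
\]
The denominator is positive and concave on $[0,\eta]$, so $R_B$ is convex in $u$. Its values at $u=0$ and $u=\eta$ agree when
\[
\nu=\frac{\eta}{1+(1+\eta)\sqrt{1-\eta}} .
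\]
Then $R_B$ is maximal at $z=0,s,\rho$, where $B$ has signs $+,-,+$. By Remark \ref{optimal},
\[
\kappa_2(\lambda)=1+\frac{\nu^{-2}-1}{1+\eta}.
\]
For $\lambda=2$ we have $\eta=3-2\sqrt2$. So with three coefficients, one direction can be inflated by more than $2$ exactly when $\kappa>5.828\ldots$, two directions exactly when $\kappa>123.95\ldots$, and three directions never.
\end{example}

\appendix
\section{Auxiliary results}\label{app}

We use the following two published results.
\begin{itemize}
\item (Knaster, Kuratowski and Mazurkiewicz, 1929.) Let $F_0,\ldots,F_p$ be closed subsets of the simplex $\{t:t_i\ge0,\ t_0+\cdots+t_p=\rho\}$. If every point $t$ of the simplex lies in some $F_i$ with $t_i>0$, then the $F_i$ have a common point.

\item For $0<\ell<1$, the quantity
\[
\min_{\xi_1,\ldots,\xi_p\in[\ell,1]}\ \max_{\ell\le x\le1}\ \prod_{l=1}^p\left(\frac{\xi_l-x}{\xi_l+x}\right)^2
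\]
is the $p$-th Zolotarev number of the intervals $[-1,-\ell]$ and $[\ell,1]$; see Akhiezer (1990, Sections 50--51) and Wachspress (2013). Put $q=\exp\big(-2\pi K(\ell)/K(\sqrt{1-\ell^2})\big)$. By Beckermann and Townsend (2017, formula (3.1) and Corollary 3.2), this number is at most $4q^p$, at least $q^p$, and at least $4q^p/(1+q^{2p})^4$.
\end{itemize}

The substitution $x=(1-z)/(1+z)$, $\xi=(1-\alpha)/(1+\alpha)$ turns $b_\alpha(z)$ into $(\xi-x)/(\xi+x)$. It maps $[0,\rho]$ onto $[\ell,1]$ with $\ell=(1-\rho)/(1+\rho)$. For this $\ell$, Landen's transformation gives $q=e^{-\tau}$. Hence $\zeta_p=\min_{B\in\mathcal B_p}\max_{[0,\rho]}B^2$ satisfies
\begin{equation}\label{zolo}
\max\left\{1,\ \frac{4}{(1+e^{-2p\tau})^4}\right\}e^{-p\tau}\le\zeta_p\le4e^{-p\tau}.
\end{equation}

The first lemma is a standard identity for Blaschke products.

\begin{lemma}\label{identity}
Let $\alpha_1,\ldots,\alpha_p\in(-1,1)$, $B=b_{\alpha_1}\cdots b_{\alpha_p}$ and
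\[
e_l(z)=\frac{\sqrt{1-\alpha_l^2}}{1-\alpha_lz}\prod_{i<l}b_{\alpha_i}(z).
\]
For $z,w\in(-1,1)$,
\begin{equation}\label{scalid}
1-B(z)B(w)=(1-zw)\sum_{l=1}^pe_l(z)e_l(w).
\end{equation}
If $H$ and $Z$ are symmetric and the spectrum of $Z$ lies in $(-1,1)$, then
\begin{equation}\label{matid}
H-B(Z)HB(Z)=\sum_{l=1}^pe_l(Z)\,(H-ZHZ)\,e_l(Z).
\end{equation}
\end{lemma}

\begin{pf}{Proof}
Direct calculation gives
\[
1-b_{\alpha_l}(z)b_{\alpha_l}(w)=\frac{(1-\alpha_l^2)(1-zw)}{(1-\alpha_lz)(1-\alpha_lw)} .
\]
Multiply by $\prod_{i<l}b_{\alpha_i}(z)b_{\alpha_i}(w)$ and sum over $l$. The left side telescopes, which proves \eqref{scalid}. In an orthonormal eigenbasis of $Z$, each entry of \eqref{matid} is \eqref{scalid} multiplied by the corresponding entry of $H$.
\end{pf}

\begin{lemma}\label{alternation}
For $p\ge1$ there are $B\in\mathcal B_p$ and points $0\le z_0<\cdots<z_p=\rho$ such that, for $i=0,\ldots,p$,
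\[
(-1)^{p-i}B(z_i)>0\qquad\text{and}\qquad R_B(z_i)=\max_{[0,\rho]}R_B .
\]
\end{lemma}

\begin{pf}{Proof}
For $t$ in the simplex above put $\alpha_l=t_0+\cdots+t_{l-1}$, so that $\alpha_0=0$ and $\alpha_{p+1}=\rho$. Let $B=b_{\alpha_1}\cdots b_{\alpha_p}$, and let $\mu_i(t)$ be the maximum of $R_B$ on $[\alpha_i,\alpha_{i+1}]$, for $i=0,\ldots,p$. The $\mu_i$ are continuous and $\max_l\mu_l>0$. If $t_i=0$, the $i$-th interval reduces to a zero of $B$, and $\mu_i(t)=0$. The closed sets $F_i=\{t:\mu_i(t)=\max_l\mu_l(t)\}$ therefore have a common point.

At this point all $t_i$ are positive, so the zeros of $B$ are simple. Choose $z_i$ maximizing $R_B$ on the $i$-th interval. No $z_i$ is a zero of $B$, so the $z_i$ increase strictly and the signs are as stated. Finally, by \eqref{scalid},
\[
\frac1{R_B(z)}=(1-\rho z)\sum_{l=1}^p\frac{1-\alpha_l^2}{(z-\alpha_l)^2}\prod_{i>l}b_{\alpha_i}(z)^{-2}.
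\]
This is strictly decreasing on $(\alpha_p,\rho]$, and so $z_p=\rho$.
\end{pf}

The proof of the last lemma follows the scaling argument of Bauer (1963).

\begin{lemma}\label{scaling}
Let $Z=\Diag(z_0,\ldots,z_p)$ with $-1<z_0<\cdots<z_p<1$. Let $B$ be as in Lemma \ref{identity}, and suppose that the values $B(z_i)$ are non-zero and alternate in sign. For every positive definite diagonal matrix $W$ there are a symmetric matrix $H$ and a vector $f\ne0$ with
\[
H-ZHZ=ff^T\qquad\text{and}\qquad B(Z)^2W\preceq H\preceq W .
\]
\end{lemma}

\begin{pf}{Proof}
Put $\Gamma=B(Z)$, and let $C$ have entries $1/(1-z_iz_l)$. Cauchy's formula
\[
\det\left[\frac1{1-x_iy_l}\right]=\frac{\prod_{i<l}(x_l-x_i)(y_l-y_i)}{\prod_{i,l}(1-x_iy_l)}
\]
shows that all minors of $C$ are positive. So $C\succ0$, and the $(i,l)$ entry of $C^{-1}$ has sign $(-1)^{i+l}$. Consequently both $C$ and $\tilde C=\Gamma C^{-1}\Gamma$ are positive definite with positive entries.

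Since $C-ZCZ=\mathbf1\mathbf1^T\succeq0$, identity \eqref{matid} gives $\Gamma C\Gamma\preceq C$. Inverting, we get $\tilde C\preceq C^{-1}$, so the eigenvalues of $\tilde CC$ lie in $(0,1]$. By Perron's theorem, $\tilde CCu=\omega u$ for some $\omega\in(0,1]$ and some vector $u$ with positive entries. Put $v=Cu$ and $\Delta=\Diag(v_i/u_i)$. Then $v$ has positive entries, and
\[
Cu=\Delta u,\qquad\tilde Cv=\omega\Delta^{-1}v .
\]
The first equation implies, for every $x$,
\[
x^T(\Delta-C)x=\frac12\sum_{i,l}C_{il}\,u_iu_l\left(\frac{x_i}{u_i}-\frac{x_l}{u_l}\right)^2\ge0 .
\]
In the same way the second implies $\tilde C\preceq\omega\Delta^{-1}\preceq\Delta^{-1}$, which on inversion becomes $C\succeq\Gamma^2\Delta$. Thus $\Gamma^2\Delta\preceq C\preceq\Delta$. It remains to take $F=(W\Delta^{-1})^{1/2}$, $H=FCF$ and $f=F\mathbf1$.
\end{pf}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
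\item Akhiezer, N. I. (1990). {\em Elements of the Theory of Elliptic Functions}. American Mathematical Society, Providence.
\item Bauer, F. L. (1963). Optimally scaled matrices. {\em Numerische Mathematik} {\bf 5}, 73--87.
\item Beckermann, B. and Townsend, A. (2017). On the singular values of matrices with displacement structure. {\em SIAM Journal on Matrix Analysis and Applications} {\bf 38}, 1227--1248. Numbering as in arXiv:1609.09494.
\item Bloomfield, P. and Watson, G. S. (1975). The inefficiency of least squares. {\em Biometrika} {\bf 62}, 121--128.
\item Bryan, J., Zhou, H. and Li, D. (2024). A compromise criterion for weighted least squares estimates. arXiv:2404.00753.
\item Knaster, B., Kuratowski, C. and Mazurkiewicz, S. (1929). Ein Beweis des Fixpunktsatzes f\"ur $n$-dimensionale Simplexe. {\em Fundamenta Mathematicae} {\bf 14}, 132--137.
\item Knott, M. (1975). On the minimum efficiency of least squares. {\em Biometrika} {\bf 62}, 129--132.
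\item Kozek, A. S. and Jersky, B. (2014). Does sequential augmenting of simple linear heteroscedastic regression reduce variances of ordinary least-squares estimators? {\em Statistics} {\bf 48}, 1106--1121. We refer to the version arXiv:1304.2847.
\item Marshall, A. W. and Olkin, I. (1990). Matrix versions of the Cauchy and Kantorovich inequalities. {\em Aequationes Mathematicae} {\bf 40}, 89--93.
\item Meng, X.-L. and Xie, X. (2014). I got more data, my model is more refined, but my estimator is getting worse! Am I just dumb? {\em Econometric Reviews} {\bf 33}, 218--250.
\item Penzl, T. (2000). Eigenvalue decay bounds for solutions of Lyapunov equations: the symmetric case. {\em Systems \& Control Letters} {\bf 40}, 139--144.
\item Strang, W. G. (1962). Eigenvalues of Jordan products. {\em American Mathematical Monthly} {\bf 69}, 37--40.
\item Wachspress, E. (2013). {\em The ADI Model Problem}. Springer, New York.
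\end{list}

\end{document}
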